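# Private Non-Convex Empirical Risk Minimization under One-Sided Smoothness: Nearly Tight Bounds for the Frank-Wolfe Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Xu (2019) showed that a differentially private Frank-Wolfe method reaches a Frank-Wolfe gap of $\tilde O(\sqrt{G_{\mathcal C}/(n\epsilon)})$ on non-convex problems, where $G_{\mathcal C}$ is the Gaussian width of the constraint set. We determine how far this bound can be improved on high dimensional $\ell_1$ balls under the hypotheses that suffice to prove it: each loss is $\ell_2$-Lipschitz, and the empirical risk satisfies the descent inequality (one-sided smoothness). We first prove a lower bound for all $(\epsilon,\delta)$-private algorithms, regardless of running time. On products of $\ell_1$ balls, it matches their bound up to logarithmic factors when the initial suboptimality lies in a range of small values. We then show that on the unit $\ell_1$ ball with unit parameters the optimal gap is $\tilde\Theta((n\epsilon)^{-2/3})$, attained by an exponential time algorithm. Convex losses admit a polynomially smaller gap on the same set. Our upper bounds also hold under two-sided smoothness, but our lower bound does not cover that smaller class.

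## Introduction

When a model is trained on sensitive data with a non-convex loss, one usually settles for an approximately stationary point. A basic question is how much stationarity must be given up for differential privacy (Dwork et al. 2006). We study it for constrained problems.

**Definition 1 (DP-ERM with the Frank-Wolfe gap).** Let $\mathcal C\subseteq\mathbb R^p$ be compact and convex, let $D=(z_1,\dots,z_n)\in\mathcal X^n$, and let $F(x)=\frac1n\sum_i f(x,z_i)$. The task is to privately output $x^{\rm priv}\in\mathcal C$ for which the expectation of
$$\mathcal G(x^{\rm priv})=\max_{v\in\mathcal C}\langle\nabla F(x^{\rm priv}),x^{\rm priv}-v\rangle$$
is small.

For sets of unit Euclidean radius, Wang and Xu (2019, Theorem 4) obtained $\tilde O(\sqrt{G_{\mathcal C}/(n\epsilon)})$. They assume that each loss is $\ell_2$-Lipschitz and that the average $F$ is smooth. Their guarantee remains true if smoothness is weakened to
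$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|_2^2\qquad(x,y\in\mathcal C).\tag{1}$$
A one-sided curvature bound of this kind is also the hypothesis of the non-private Frank-Wolfe analysis (Lacoste-Julien 2016, Theorem 1), and it is our hypothesis throughout.

Two questions arise. 1) Is the square root necessary? For convex losses the excess risk decays like $1/(n\epsilon)$, so it could be an artifact of adding noise at every iteration. 2) What is the optimal rate on the $\ell_1$ ball, the standard example of a set with small width? We answer both under (1). **Table 1** summarizes the results, which are as follows.

1. We prove a lower bound for all $(\epsilon,\delta)$-private algorithms with $\epsilon\le1$ and $\delta\le1/(10n)$ (**Theorem 2**). The algorithm knows the loss function, has unlimited time, and needs to protect only its output. As a consequence, noisy Frank-Wolfe is optimal up to logarithmic factors on high dimensional products of $\ell_1$ balls, for a range of small values of the initial suboptimality $\Delta$ (**Corollary 1**).
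2. On the unit $\ell_1$ ball, an exponential time warm start improves the exponent from $1/2$ to $2/3$ (**Algorithm 2**). For $p\ge n\log^2n$, no algorithm achieves a larger exponent under (1) (**Theorem 4**).

| Result | Constraint set | Losses | Frank-Wolfe gap |
|---|---|---|---|
| (Wang and Xu 2019), restated in Theorem 1 | product of $\ell_1$ balls, $\Delta$ as in Corollary 1 | non-convex | $\tilde O(\Delta^{1/4}\sqrt{G_{\mathcal C}/(n\epsilon)})$ |
| **Corollary 1** | same | non-convex | $\tilde\Omega(\Delta^{1/4}\sqrt{G_{\mathcal C}/(n\epsilon)})$ |
| (Wang and Xu 2019) | unit $\ell_1$ ball, $\Delta=1$ | non-convex | $\tilde O((n\epsilon)^{-1/2})$ |
| **Theorem 4** | same | non-convex | $\tilde\Theta((n\epsilon)^{-2/3})$ |
| Remark 3 | same | convex | $\tilde O((n\epsilon)^{-3/4})$ |

Table 1: Bounds in high dimension for losses that are 1-Lipschitz in $\ell_2$ norm and whose average satisfies (1) with $L=1$.

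All proofs are in the supplemental material that follows the references.

## Related Work

For convex $\ell_2$-Lipschitz losses on the $\ell_1$ ball, Talwar, Thakurta, and Zhang (2014) obtain excess risk $\tilde O(1/(n\epsilon))$. They also prove a lower bound of $\tilde\Omega(n^{-2/3})$, but for $\ell_1$-Lipschitz losses, whose $\ell_2$-Lipschitz constant grows polynomially with $p$. It does not apply to our class.

For unconstrained non-convex problems in which every loss is smooth, Arora et al. (2023) reach gradient norm $\tilde O((\sqrt p/(n\epsilon))^{2/3})$. Their lower bound, of order $\sqrt p/(n\epsilon)$, uses convex losses. Lowy, Ullman, and Wright (2024) improve the upper bound in low dimension by warm starting with the exponential mechanism. Algorithm 2 follows their plan and adds chaining, a technique used for private query release by Błasiok et al. (2019). Bassily, Guzmán, and Menart (2021) bound the population Frank-Wolfe gap. We know of no earlier published lower bound for the private Frank-Wolfe gap that exceeds what convex losses give.

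Our construction uses several known ideas:

- It simulates a reconstruction attack (Dinur and Nissim 2003) in the Fourier form of Dwork and Yekhanin (2008).
- It embeds a discrete search in a continuous objective, as in Vavasis (1993) and Hubáček and Yogev (2017).
- It places data-dependent values on exponentially many nearly orthogonal vectors, as in Feldman (2016).
- Lemma 6 is the interior point lower bound of Bun et al. (2015), with their proof adapted to lists.

## Preliminaries

We write $\log$ for $\log_2$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n$, $p$ and $1/\delta$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/(10n)$.

**Definition 2 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'\in\mathcal X^n$ that differ in one record.

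**Definition 3 (Gaussian Width).** We set $G_{\mathcal C}=\mathbb E\max_{v\in\mathcal C}\langle b,v\rangle$ for $b\sim\mathcal N(0,I_p)$, and $\|\mathcal C\|_2=\max_{v\in\mathcal C}\|v\|_2$.

**Assumption 1.** For every $z$, the loss $f(\cdot,z)$ is continuously differentiable and $\|\nabla f(\cdot,z)\|_2\le G$ on $\mathcal C$.

**Definition 4 (Optimal Gap).** Let $0\in\mathcal C$. A dataset is *admissible* if (1) holds and $F(0)-\min_{\mathcal C}F\le\Delta$. We define
$$\mathcal M(\mathcal C,G,L,\Delta)=\sup_f\ \inf_{\mathcal A}\ \sup_{D\text{ admissible}}\ \mathbb E\,\mathcal G(\mathcal A(D)),$$
where $f$ satisfies Assumption 1 and $\mathcal A$ is $(\epsilon,\delta)$-private with values in $\mathcal C$.

**Lemma 1.** (Dwork and Roth 2014; Bun and Steinke 2016)

(a) An $(\epsilon,\delta)$-private algorithm is $(j\epsilon,je^{j\epsilon}\delta)$-private with respect to changes of $j$ records.

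(b) For a score of sensitivity $s$ on a finite set $\mathcal R$, the exponential mechanism is $(\epsilon,0)$-private, and its expected score is within $\frac{2s}\epsilon(\ln|\mathcal R|+1)$ of the best.

(c) Answering $T$ adaptive queries of $\ell_2$-sensitivity $s$ with noise $\mathcal N(0,\sigma^2I)$ is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private, where $\rho=Ts^2/(2\sigma^2)$.

## General Width Case

### The Upper Bound to Be Matched

We first restate the algorithm and guarantee of Wang and Xu with all parameters explicit.

> **Algorithm 1** DP-FW$(F,x_1,T,\gamma)$ (Wang and Xu 2019)
>
> 1. Set $\sigma=8G\sqrt{T\ln(1/\delta)}/(n\epsilon)$.
> 2. For $t=1,\dots,T$: draw $b_t\sim\mathcal N(0,\sigma^2I_p)$, let $v_t$ minimize $\langle\nabla F(x_t)+b_t,v\rangle$ over $v\in\mathcal C$, and set $x_{t+1}=x_t+\gamma(v_t-x_t)$.
> 3. Return one of $x_1,\dots,x_T$ uniformly at random.

**Theorem 1.** Under Assumption 1, Algorithm 1 is $(\epsilon/2,\delta)$-private for each fixed $x_1$. Suppose that $\|\mathcal C\|_2\le1$, that (1) holds, and that $\mathbb EF(x_1)-\min_{\mathcal C}F\le\Delta_1$. Let $\bar\mu=G\,G_{\mathcal C}\sqrt{\ln(1/\delta)}/(n\epsilon)$. For suitable $T$ and $\gamma$,
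$$\mathbb E\,\mathcal G(x^{\rm priv})\le11\big((L+\Delta_1)\Delta_1\big)^{1/4}\sqrt{\bar\mu}+8\bar\mu .$$

### Lower Bound for All Private Algorithms

For $m$ dividing $p$, consider
$$\mathcal C_m=\{(x_1,\dots,x_m)\in(\mathbb R^{p/m})^m:\ \|x_j\|_1\le m^{-1/2}\text{ for all }j\}.$$
This set has $\|\mathcal C_m\|_2=1$ and $G_{\mathcal C_m}=\Theta(\sqrt{m\log(2p/m)})$. The set $\mathcal C_1$ is the unit $\ell_1$ ball.

**Theorem 2.** There are an absolute constant $c>0$ and a power of two $k_0$ with the following property. Let $k\ge k_0$ be a power of two with $mk\le n\epsilon$ and $p/m\ge k\log^2k$. Then for all $G,L,\Delta>0$,
$$\mathcal M(\mathcal C_m,G,L,\Delta)\ \ge\ \frac c{\log^7k}\min\Big\{\frac{G\sqrt{mk}}{n\epsilon},\ \frac Lk,\ \sqrt{\frac{L\Delta}k}\Big\}.\tag{2}$$

**Corollary 1.** Let $n\epsilon\ge k_0m$, $p/m\ge n\log^2n$ and $\mu=G\sqrt m/(n\epsilon)$. If $\mu^2\le L\Delta\le G^2/m$ and $\Delta\le L^{1/3}\mu^{2/3}$, then
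$$\mathcal M(\mathcal C_m,G,L,\Delta)=\tilde\Theta\Big((L\Delta)^{1/4}\sqrt{\frac{G\,G_{\mathcal C_m}}{n\epsilon}}\Big),$$
and Algorithm 1 attains this rate.

The idea is to make descent on $F$ carry out a reconstruction attack. The records hold the entries of a secret vector $\theta\in\mathbb R^k$. A descending path reads the Walsh-Hadamard transform of $\theta$, a few coefficients at a time, and inverts it by the fast transform.

Since the algorithm need not follow this path, $F$ must also reject wrong answers. Checking all $k$ stored values directly would multiply the Lipschitz constant by $\sqrt k$ and destroy the bound. We therefore store each intermediate result as a codeword. Distinct results are then far apart, so a loss with a small gradient can assign them very different values. Only $O(\log k)$ codewords are in use at any time.

Finally, $F$ has stationary points on the ridges between its valleys. Each record shifts these ridges by a tiny amount, so that landing on one requires solving an interior point problem. No private algorithm can do so reliably.

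**Remark 1.** The gap is invariant under rescaling of $x$. Corollary 1 with $m=1$ thus also covers $G=L=\Delta=1$ on an $\ell_1$ ball of radius $\varpi\ge\sqrt{n\epsilon}$, where the optimal gap is $\tilde\Theta(\varpi/\sqrt{n\epsilon})$.

**Remark 2.** The hard risks are continuously differentiable and satisfy (1), but they have extremely large negative curvature on the ridges. Theorem 2 therefore shows that an improvement in the range of Corollary 1 needs a further hypothesis, such as a lower bound on the curvature. We do not know whether (2) holds when $\nabla F$ is required to be $L$-Lipschitz. The result is also asymptotic, as $k_0$ is very large.

## The $\ell_1$-Norm Ball Case

### Reducing the Gap by a Warm Start

When $\Delta$ is large, Algorithm 1 benefits from a better starting point. Let $\nu=G/(n\epsilon)$ and $\mathcal N_j=\mathcal C_1\cap2^{-j}\mathbb Z^p$. Let $P_j$ round every coordinate toward zero to a multiple of $2^{-j}$. The next algorithm selects a near-minimizer one binary digit at a time.

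> **Algorithm 2** DP-Chain-FW$(F)$
>
> 1. Let $J$ be the least integer with $2^J\ge(L/\nu)^{2/3}$, and set $y_{-1}=0$.
> 2. For $j=0,\dots,J$: select $y_j$ from $\{y\in\mathcal N_j:P_{j-1}y=y_{j-1}\}$ by the exponential mechanism with budget $\epsilon_j=2^{(j-J)/4}\epsilon/16$ and score $F(y_{j-1})-\min\{F(x):x\in\mathcal N_J,\ P_jx=y\}$.
> 3. Run Algorithm 1 from $x_1=y_J$.

**Theorem 3.** Let $\mathcal C=\mathcal C_1$ and $L\ge\nu$. Under Assumption 1, Algorithm 2 is $(\epsilon,\delta)$-private. If (1) holds, then $\mathbb E\,\mathcal G(x^{\rm priv})=\tilde O(L^{1/3}\nu^{2/3})$.

### The Optimal Rate

**Theorem 4.** Let $n\epsilon\ge k_0$, $p\ge n\log^2n$, $\nu\le L\le G\sqrt{n\epsilon}$ and $L\Delta\ge\nu^2$. Then
$$\mathcal M(\mathcal C_1,G,L,\Delta)=\tilde\Theta\Big(\min\Big\{(L\Delta)^{1/4}\Big(\frac G{n\epsilon}\Big)^{1/2},\ L^{1/3}\Big(\frac G{n\epsilon}\Big)^{2/3}\Big\}\Big).$$
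In particular, $\mathcal M(\mathcal C_1,1,1,1)=\tilde\Theta((n\epsilon)^{-2/3})$.

**Remark 3.** Let $G=L=1$. For convex losses, private mirror descent finds a point of $\mathcal C_1$ with expected excess risk $\tilde O(1/(n\epsilon))$ (Talwar, Thakurta, and Zhang 2014). Started from that point, Algorithm 1 has gap $\tilde O((n\epsilon)^{-3/4})$ by Theorem 1. Thus, under (1), non-convexity increases the optimal gap by a polynomial factor even when computation is free.

# Supplemental Material

## Proof of Theorem 1

The gradient has sensitivity $2G/n$. Lemma 1(c) applies with $\rho=\epsilon^2/(32\ln(1/\delta))$ and gives $(\epsilon/2,\delta)$-privacy.

Let $v_t^*$ attain the maximum in $\mathcal G(x_t)$. By the choice of $v_t$,
$$\langle\nabla F(x_t),v_t-x_t\rangle\le-\mathcal G(x_t)+\langle b_t,v_t^*-v_t\rangle .$$
Since $b_t$ is independent of $v_t^*$, the last term has expectation at most $\sigma G_{\mathcal C}$. Applying (1) with $\|v_t-x_t\|_2\le2$ and summing over $t$ gives
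$$\mathbb E\,\mathcal G(x^{\rm priv})\le\frac{\Delta_1}{\gamma T}+2L\gamma+8\bar\mu\sqrt T .$$
With $L'=L+\Delta_1$, take $T=\lceil\sqrt{L'\Delta_1}/\bar\mu\rceil$ and $\gamma=\sqrt{\Delta_1/(L'T)}\le1$. ∎

## Proof of Theorem 2

Write $k=2^h$ and set
$$q=10^8,\qquad\lambda=\lceil2\sqrt{qh}\,\rceil,\qquad\kappa=h^{-3}.$$
Let $r$ be the power of two in $[500h,1000h)$. Constants in $O(\cdot)$ are absolute, and $k_0$ is taken large enough for all asymptotic comparisons below.

### The secret and its transform

Let $\theta\in\mathbb R^k$ have independent entries, equal to $\sqrt q$ and $-\sqrt q$ with probability $1/(2q)$ each, and to $0$ otherwise.

**Lemma 2.** Let $\hat y(\theta)$ be $(1,1/k)$-private with respect to the entries of $\theta$, with $\|\hat y\|_2\le1$. Then $\Pr[\langle\hat y,\theta\rangle\ge\sqrt k/100]\le0.04$.

*Proof.* Let $\theta^{(i)}$ be $\theta$ with entry $i$ redrawn. By privacy and $\mathbb E|\theta_i|=q^{-1/2}$,
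$$\mathbb E\,|\theta_i||\hat y_i(\theta)|\le\mathbb E\,|\theta_i|\big(e|\hat y_i(\theta^{(i)})|+1/k\big)=q^{-1/2}\big(e\,\mathbb E|\hat y_i(\theta)|+1/k\big).$$
The sum over $i$ is at most $4\sqrt{k/q}$. Apply Markov's inequality. ∎

We build a complete binary tree in which each node $B$ has a matrix $U_B$ with $k$ columns and $|B|$ rows. The root has $U_B=I_k$. If $|B|>r$ and $U_B$ has upper half $U'$ and lower half $U''$, then its children $B'$ and $B''$ have the matrices $(U'+U'')/\sqrt2$ and $(U'-U'')/\sqrt2$. Nodes with $|B|=r$ are leaves.

There are at most $h$ levels, and the sizes $|B|$ on each level sum to $k$. By induction, the rows of $U_B$ have disjoint supports of size $k/|B|$, with nonzero entries $\pm\sqrt{|B|/k}$.

Let $\eta_B=U_B\theta$. Then $\eta_B=\mathsf W(\eta_{B'},\eta_{B''})$, where $\mathsf W(y',y'')=(y'+y'',y'-y'')/\sqrt2$ is an orthogonal map. Call $\theta$ *good* if

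- $\|\eta_B\|_\infty\le\lambda$ for every node $B$, and
- for every leaf $B$, at least $r/10$ entries of $\eta_B$ have absolute value at least $1/2$.

**Lemma 3.** The vector $\theta$ is good with probability at least $0.9$.

*Proof.* By Hoeffding's inequality, each of the at most $hk$ entries of the vectors $\eta_B$ exceeds $\lambda$ in absolute value with probability at most $2e^{-2h}$.

At a leaf, the $r$ entries are independent, with second moment 1 and fourth moment at most $3+qr/k\le4$. By the Paley-Zygmund inequality, each has absolute value at least $1/2$ with probability at least $9/64>0.14$. So a given leaf fails with probability at most $e^{-2(0.04)^2r}\le e^{-1.6h}$. The total failure probability is at most $2hke^{-2h}+ke^{-1.6h}\le0.1$. ∎

### Messages and scores

Let $\mathcal W=(\frac1k\mathbb Z\cap[-\frac18,\frac18])^k$. We split $w\in\mathcal W$ into blocks $w_B\in\mathbb R^r$, one for each leaf. For an internal node $B$, let $\mathcal Y_B=(\frac1k\mathbb Z\cap[-\lambda,\lambda])^{|B|}$.

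Each $w$ determines a *message* $y_B(w)$ at every node. At a leaf it is $w_B$. At an internal node it is the point of $\mathcal Y_B$ nearest to $\mathsf W(y_{B'}(w),y_{B''}(w))$, with ties broken by a fixed rule. Messages do not depend on $\theta$. The *score* of a vector $y$ at $B$ is
$$S_B(y)=2\langle y,\eta_B\rangle-\|y\|_2^2=\|\eta_B\|_2^2-\|y-\eta_B\|_2^2 .$$

For good $\theta$ and internal $B$,
$$S_B(y_B(w))\ge S_{B'}(y_{B'}(w))+S_{B''}(y_{B''}(w))-4\lambda|B|/k.\tag{3}$$
Indeed, $\mathsf W$ preserves the total score. Clipping to $[-\lambda,\lambda]$ does not increase the distance to $\eta_B$. Rounding then increases each squared coordinate error by at most $4\lambda/k$.

### The part of the risk that depends on the secret

A point $u\in\mathbb R^d$ consists of a *plain block* $u^0\in\mathbb R^k$, split into parts $u^0_B$ like $w$, and two *registers* for each level. The root and the left children use the first register of their level, and the right children use the second. The register used by $B$ has $d_B=10^5h|B|$ coordinates. Hence $d=O(hk)$, and $d\le k\log^2k$.

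A leaf $B$ has the single *label* $B$. An internal node $B$ has the labels $(B,y)$ for $y\in\mathcal Y_B$. The nodes that share a register have at most $k^{3|B|}$ labels in total.

We give each label $\ell$ a codeword $E_\ell\in\mathbb R^d$, with entries $\pm1$ on its register and $0$ elsewhere, such that distinct labels of one register satisfy
$$|\langle E_\ell,E_{\ell'}\rangle|\le d_B/100 .$$
Such codewords exist, since a random choice fails with probability at most $k^{6|B|}e^{-5h|B|}<1$.

Fix two smooth functions on $\mathbb R$ with bounded second derivatives.

- The function $\chi$ is the identity on $[-\frac32,\frac32]$, and $|\chi|\le2$, $|\chi'|\le1$. It acts on vectors entrywise.
- The function $\psi$ vanishes on $(-\infty,\frac13]$, and $\psi(a)+\psi(1-a)=1$, $0\le\psi'\le4$.

The *gate* of a label $\ell$ of $B$ is $g_\ell(u)=\psi(\langle E_\ell,\chi(u)\rangle/d_B)$. It is *active* at $u$ if the argument of $\psi$ exceeds $1/3$. An inactive gate vanishes together with its derivatives. Define
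$$\phi_\theta(u)=-\sum_{B\text{ leaf}}g_B(u)\,S_B(\chi(u^0_B))-\sum_{B\text{ internal}}\ \sum_{y\in\mathcal Y_B}g_{(B,y)}(u)\,S_B(y).$$
Scores are affine in $\theta$, so $\phi_\theta=\phi_0+\sum_{i=1}^k\theta_i\zeta_i$ for fixed functions $\zeta_i$.

**Lemma 4.** On all of $\mathbb R^d$, we have $\kappa\|\nabla\zeta_i\|_2\le1/\sqrt k$. If $\theta$ is good or $\theta=0$, then also $\kappa\|\nabla\phi_\theta\|_\infty=O(h^{-5/2})$ and $\kappa\|\nabla^2\phi_\theta\|_{\rm op}\le1$.

*Proof.* Suppose that $A\ge1$ gates of one register are active. Summing their codewords and applying Cauchy-Schwarz gives $A/3\le2\sqrt{A+A^2/100}$, so $A\le56$. Hence $O(h)$ gates are active in total, and each coordinate occurs in $O(1)$ active terms. A gate of $B$ satisfies
$$\|\nabla g_\ell\|_\infty\le4/d_B,\qquad\|\nabla g_\ell\|_2\le4/\sqrt{d_B},\qquad\|\nabla^2g_\ell\|_{\rm op}=O(1/d_B).$$

The coefficient of $\theta_i$ in $S_B(y)$ is $\pm2\sqrt{|B|/k}$ times a single entry of $y$. So an active term of $\zeta_i$ has gradient norm $O(\lambda\sqrt{|B|/(kd_B)})$, plus $O(\sqrt{r/k})$ if $B$ is a leaf. Both are $O(\sqrt{h/k})$, and thus $\|\nabla\zeta_i\|_2=O(h^{3/2}/\sqrt k)$.

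If $\theta$ is good or zero, every score in $\phi_\theta$ has absolute value at most $3\lambda^2|B|=O(d_B)$. At a leaf, $S_B(\chi(\cdot))$ is a sum of functions of one coordinate, with first and second derivatives $O(\lambda)$. In particular its gradient has norm $O(\sqrt{d_B})$.

By the product rule, each active term of $\phi_\theta$ has partial derivatives $O(\sqrt h)$ and Hessian norm $O(\sqrt h)$. Therefore $\|\nabla\phi_\theta\|_\infty=O(\sqrt h)$ and $\|\nabla^2\phi_\theta\|_{\rm op}=O(h^{3/2})$. Multiplying by $\kappa=h^{-3}$ proves the lemma. ∎

### States of the attack

Number the nodes $1,\dots,M$ in post-order, that is, left subtree, right subtree, then the node. Let $\tau(B)$ be the number of $B$ and $\tau^+(B)$ that of its parent. For the root, $\tau=M$ and we set $\tau^+=M+1$.

A block $w_B$ is *finished* if at least $r/10$ of its entries equal $\pm1/8$. A *state* is a pair $\xi=(w,t)$ with $w\in\mathcal W$ and $t\in\frac1k\mathbb Z\cap[0,M+1]$ such that, for every leaf $B$,
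$$w_B=0\ \text{ if }\tau(B)>t,\qquad w_B\text{ is finished if }\tau(B)<t.$$

Write $[a]=\min\{1,\max\{0,a\}\}$. The *amplitude* of $B$ is
$$a_B(t)=[t-\tau(B)+1]-[t-\tau^+(B)+1].$$
It rises from 0 to 1 on $[\tau(B)-1,\tau(B)]$ and returns to 0 on $[\tau^+(B)-1,\tau^+(B)]$.

Nodes that share a register have different parents. By post-order, for $t\in[\tau(B)-1,\tau^+(B)]$ every other node using the register of $B$ therefore has amplitude 0.

Let $E_B(w)$ be the codeword of the label $B$ if $B$ is a leaf, and of $(B,y_B(w))$ otherwise. The *location* and *height* of a state are
$$\Gamma(w,t)=(1-[t-M])\,w+\sum_Ba_B(t)E_B(w),$$
$$\pi(w,t)=\|w\|_2^2-\sum_B\frac{|B|}{2000h}[t-\tau(B)+1]-\frac k{2000}[t-M],$$
where $w$ is placed in the plain block. Note that $\|\Gamma\|_\infty\le1$. Finally, let
$$Q_\xi(u)=\tfrac12\|u-\Gamma(\xi)\|_2^2+\kappa\,\pi(\xi).$$
None of these objects depends on $\theta$.

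The next lemma shows that descent can stop only after a successful reconstruction.

**Lemma 5.** Let $\theta$ be good, let $u\in\mathbb R^d$, and let $\xi=(w,t)$ be a state with
$$Q_\xi(u)\le\min_{\xi'}Q_{\xi'}(u)+k^{-3}\qquad\text{and}\qquad\|u-\Gamma(\xi)+\kappa\nabla\phi_\theta(u)\|_\infty\le h^{-6}.$$
Then $y=y_{\rm root}(w)$ is nonzero and $\langle y/\|y\|_2,\theta\rangle\ge\sqrt k/100$.

*Proof.* Let $\xi'$ be any state for which $v=k(\Gamma(\xi')-\Gamma(\xi))$ satisfies $\|v\|_\infty\le1\le\|v\|_1$. Expanding $Q_\xi(u)\le Q_{\xi'}(u)+k^{-3}$ gives
$$\langle u-\Gamma(\xi),v\rangle\le\kappa k(\pi(\xi')-\pi(\xi))+\|v\|_2^2/(2k)+k^{-2}.$$
The left side is at least $-\kappa\langle\nabla\phi_\theta(u),v\rangle-h^{-6}\|v\|_1$. Hence
$$k(\pi(\xi')-\pi(\xi))+\langle\nabla\phi_\theta(u),v\rangle\ge-2h^{-3}\|v\|_1.\tag{4}$$

By Lemma 4, $\varrho:=\|u-\Gamma(\xi)\|_\infty=O(h^{-5/2})$. So $\chi$ is the identity near $u$. If a register of $\Gamma(\xi)$ contains $aE_\ell$ with $0\le a\le1$, then the argument of $g_\ell$ at $u$ is within $\varrho$ of $a$. The other gates of that register have arguments at most $1/100+\varrho$ and are inactive. We distinguish four cases.

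*Case 1: $t=\tau(B)$ for a leaf $B$ whose block is not finished.* Since $\theta$ is good, some coordinate $i$ of this block has $|\eta_{B,i}|\ge1/2$ and $|w_{B,i}|<1/8$. Let $\varsigma$ be the sign of $\eta_{B,i}$, and obtain the state $\xi'$ by adding $\varsigma/k$ to $w_{B,i}$.

Only the labels of proper ancestors of $B$ can change, and these nodes have amplitude 0. Thus $v$ is a signed coordinate vector in the plain block. Also $g_B(u)=1$. The left side of (4) equals
$$2\varsigma w_{B,i}+1/k-2\varsigma(\eta_{B,i}-u^0_{B,i})\le-\tfrac12+2\varrho+1/k,$$
which contradicts (4).

*Case 2: $t<M$ and Case 1 does not apply.* Then $\xi'=(w,t+1/k)$ is a state. Let $B$ be the node with $\tau(B)-1\le t<\tau(B)$, and let $a=a_B(t)$. We have $k(\pi(\xi')-\pi(\xi))=-|B|/(2000h)$.

Suppose that $B$ is internal. Its children have amplitude $1-a$, and $v=E_B(w)-E_{B'}(w)-E_{B''}(w)$ is supported on three distinct registers. Since $\psi'(1-a)=\psi'(a)$,
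$$\langle\nabla\phi_\theta(u),v\rangle=-\psi'(a)\big(S_B(y_B(w))-S_{B'}(y_{B'}(w))-S_{B''}(y_{B''}(w))\big)+O(\varrho d_B).$$
The error term accounts for the displacement of the gate arguments and, if the children are leaves, of their plain blocks. By (3), the right side is at most $16\lambda|B|/k+O(\varrho d_B)$.

If $B$ is a leaf, then $v=E_B(w)$ and $w_B=0$. Since $S_B(0)=0$, we get $\langle\nabla\phi_\theta(u),v\rangle=O(\varrho d_B)$.

In both situations the left side of (4) is at most $-|B|/(2000h)+O(|B|h^{-3/2})$. Since $\|v\|_1\le2d_B$, the right side is at least $-O(|B|h^{-2})$. This is a contradiction.

*Case 3: $t=M+1$.* All blocks are finished, so $\pi(\xi)\ge k/640-k/1000$. Moreover $\Gamma(\xi)=0$. The state $(0,0)$ has the same location and height 0, which contradicts the first hypothesis.

*Case 4: $M\le t<M+1$.* Take $\xi'=(w,t+1/k)$, so that $v=-w-E_{\rm root}(w)$ and $\|v\|_1=O(hk)$. Only the gate of the label $({\rm root},y)$ can be active. If $a$ is its argument, then (4) reads
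$$-k/2000+\psi'(a)S_{\rm root}(y)\ge-O(k/h^2).$$
As $0\le\psi'\le4$, we obtain $2\langle y,\theta\rangle-\|y\|_2^2\ge k/10^4$. In particular $\langle y,\theta\rangle>0$. The left side is at most $\langle y/\|y\|_2,\theta\rangle^2$, and the claim follows. ∎

### Hiding the ridges

We would like to use $\min_\xi Q_\xi+\kappa\phi_\theta$ as the risk. This function is not differentiable, and smoothing it creates new stationary points where several states tie. The next lemma lets us put those points out of reach.

**Lemma 6.** (after Bun et al. 2015) For all $n$ and $N'$ there are an integer $X$ and a distribution of *keys* $(s_1,\dots,s_n)\in\{0,\dots,X-1\}^n$ with the following property. If a $(1,\delta)$-private algorithm receives the keys and outputs at most $N'$ integers, then its output meets $[\min_is_i,\max_is_i]$ with probability at most $n\delta+0.1$.

*Proof.* Let $b=30nN'$ and $\omega=eN'/b+\delta$. For $j=1,\dots,n$ we construct a distribution of $j$ keys for which the probability is at most $j\omega$.

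For $j=1$, take a uniform key in $\{0,\dots,b-1\}$. On the fixed input 0, the output contains this key with probability at most $N'/b$. Privacy gives the bound $\omega$.

Now let $s_1,\dots,s_j<X$ follow the distribution for $j$. View the integers in $[0,b^X)$ as strings of $X$ digits in base $b$, most significant first. Draw $s'_0$ uniformly and independently. Let $s'_i$ consist of the first $s_i$ digits of $s'_0$, followed by zeros. The new keys are $s'_0,\dots,s'_j$.

For a string $o$, let $\operatorname{len}(o)$ be the length of its common prefix with $s'_0$. If $o$ lies between two of the new keys, then $\operatorname{len}(o)\ge\min_is_i$. So success implies one of two events.

- Some output has $\operatorname{len}(o)\in[\min_is_i,\max_is_i]$. For fixed $s'_0$, the list of lengths is a $(1,\delta)$-private function of $s_1,\dots,s_j$. This event thus has probability at most $j\omega$.
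- Some output agrees with $s'_0$ in digit $\max_is_i+1$. If the input $s'_0$ is replaced by 0, then given $s_1,\dots,s_j$ this digit is uniform and independent of the input, so the event has probability at most $N'/b$. On the true input it has probability at most $\omega$.

This completes the induction, and $n\omega\le n\delta+0.1$. ∎

List the states as $\xi_1,\dots,\xi_N$, and apply Lemma 6 with $N'=N^2$. The function $A_l(u)=\frac12\|u\|_2^2-Q_{\xi_l}(u)$ is affine, with gradient $\Gamma(\xi_l)$. Put $\iota=k^{-3}/(NX)$ and $\beta=\iota^{-1}\ln(4Nh^6)$. For a key $s$, define the smooth convex function
$$\Lambda_s(u)=\frac1\beta\ln\sum_{l=1}^N\exp\big(\beta(A_l(u)+\iota ls)\big).$$
Its gradient is a convex combination of locations, so it has Euclidean norm at most $\sqrt d$.

Let $H(u)=\frac12\|u\|_2^2$ for $\|u\|_2\le3\sqrt d$, and $H(u)=3\sqrt d\|u\|_2-\frac92d$ otherwise. For given keys, define
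$$\Phi_\theta=H-\frac1n\sum_{i=1}^n\Lambda_{s_i}+\kappa\phi_\theta .$$

Let $\theta$ be good. By Lemma 4, $\kappa\|\nabla\phi_\theta\|_2\le\sqrt d$. Therefore $\Phi_\theta$ is $5\sqrt d$-Lipschitz, and
$$\langle\nabla\Phi_\theta(u),u\rangle\ge\sqrt d\,\|u\|_2\qquad\text{whenever }\|u\|_2\ge3\sqrt d.\tag{5}$$
So the minimum of $\Phi_\theta$ is attained in the ball of radius $3\sqrt d$, and $\Phi_\theta(0)-\min\Phi_\theta\le15d$. Since $H$ and $\kappa\phi_\theta$ are 1-smooth and each $-\Lambda_s$ is concave, $\Phi_\theta$ satisfies (1) with constant 2.

For fixed $u$, the $N$ lines $s\mapsto A_l(u)+\iota ls$ have distinct slopes. Let $\mathcal L(u)$ consist of the floors and ceilings of their crossing points. It has at most $N^2$ elements and depends only on $u$.

Let $\xi(u)=(w,t)$ be the state whose line is highest at $s_1$, with ties broken by index. Let $\hat y(u)$ be $y_{\rm root}(w)$ scaled to unit norm, or 0 if that message is 0. The vector $\hat y(u)$ depends only on $u$ and $s_1$.

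**Lemma 7.** Suppose that $\theta$ is good, that $\mathcal L(u)$ misses $I=[\min_is_i,\max_is_i]$, and that $\|\nabla\Phi_\theta(u)\|_\infty\le h^{-6}/2$. Then $\langle\hat y(u),\theta\rangle\ge\sqrt k/100$.

*Proof.* By (5), $\|u\|_2\ge3\sqrt d$ would force $\|\nabla\Phi_\theta(u)\|_\infty\ge1$. Hence $\nabla H(u)=u$.

Every crossing point is at distance at least 1 from $I$. So the line of $\xi(u)$ exceeds all other lines by at least $\iota$ throughout $I$. For every $i$, this gives
$$\|\nabla\Lambda_{s_i}(u)-\Gamma(\xi(u))\|_\infty\le2Ne^{-\beta\iota}=h^{-6}/2.$$
The second hypothesis of Lemma 5 follows. The first holds because $0\le\iota ls_1\le k^{-3}$ for all $l$. ∎

### The loss function and the datasets

Let $\alpha$ be $c_1/h$ times the minimum in (2), for a small absolute constant $c_1$. Set $R=L\sqrt m/(2\alpha)$ and $n_0=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. For $x=(x_1,\dots,x_m)$, let $u_j\in\mathbb R^d$ be $R$ times the first $d$ coordinates of $x_j$.

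A record is a tuple $z=(j,i,\vartheta,s)$ with $1\le j\le m$, $1\le i\le k$, $\vartheta\in\{0,\pm\sqrt q\}$ and a key $s$. Its loss is
$$f(x,z)=\frac\alpha{R\sqrt m}\Big(\sum_{j'=1}^m(H-\Lambda_s+\kappa\phi_0)(u_{j'})+\frac n{n_0}\kappa\,\vartheta\,\zeta_i(u_j)\Big).$$
This function is continuously differentiable. By Lemma 4 and $mk\le n\epsilon$,
$$\|\nabla f\|_2\le\frac\alpha{\sqrt m}\Big(5\sqrt{md}+\frac{2n\epsilon\sqrt q}{\sqrt k}\Big)=O\Big(\frac{\alpha\sqrt h\,n\epsilon}{\sqrt{mk}}\Big).$$
For small $c_1$ this is at most $G$, so Assumption 1 holds.

Given secrets $\theta^1,\dots,\theta^m$ and keys $s_1,\dots,s_n$, we form a dataset as follows. For each pair $(j,i)$, we fill $n_0$ fixed positions with records that begin with $(j,i,\theta^j_i)$. This uses $n_0mk\le n$ positions, and the remaining records begin with $(1,1,0)$. The $n$ records receive the keys $s_1,\dots,s_n$ in order. Then
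$$F(x)=\frac\alpha{R\sqrt m}\sum_{j=1}^m\Phi_{\theta^j}(u_j).$$

Suppose that all secrets are good. Then $F$ satisfies (1) with constant $2\alpha R/\sqrt m=L$. Also $F(0)-\min F\le30d\alpha^2/L\le\Delta$ for small $c_1$. So the dataset is admissible.

Since $\mathcal C_m$ is a product of $\ell_1$ balls,
$$\mathcal G(x)=\frac\alpha{\sqrt m}\sum_{j=1}^m\Big(\frac{\langle\nabla\Phi_{\theta^j}(u_j),u_j\rangle}R+\frac{\|\nabla\Phi_{\theta^j}(u_j)\|_\infty}{\sqrt m}\Big).$$
If $\|u_j\|_2\ge3\sqrt d$, the inner product is nonnegative by (5). Otherwise $\|u_j\|_1/R\le3d/R\le1/(2\sqrt m)$, because $\alpha\le L/(12d)$ for small $c_1$. Hence
$$\mathcal G(x)\ge\frac\alpha{2m}\sum_{j=1}^m\|\nabla\Phi_{\theta^j}(u_j)\|_\infty.\tag{6}$$

### Conclusion of the proof

Let $\mathcal A$ be $(\epsilon,\delta)$-private, and let $u_1,\dots,u_m$ now come from its output. Fix $j$, and fix all secrets other than $\theta^j$. Draw $\theta^j$ from the distribution of Lemma 2, and draw the keys independently from that of Lemma 6. We bound the probabilities of three events.

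1. By Lemma 3, $\theta^j$ fails to be good with probability at most $0.1$.
2. For fixed $\theta^j$, changing one key changes one record. By Lemma 6, $\mathcal L(u_j)$ meets $I$ with probability at most $0.2$.
3. For fixed keys, changing one entry of $\theta^j$ changes $n_0$ records. By Lemma 1(a), $\hat y(u_j)$ is $(1,en_0\delta)$-private in $\theta^j$, and $en_0\delta\le1/k$. By Lemma 2, $\langle\hat y(u_j),\theta^j\rangle\ge\sqrt k/100$ with probability at most $0.04$.

By Lemma 7, with probability at least $1/2$ the secret $\theta^j$ is good and $\|\nabla\Phi_{\theta^j}(u_j)\|_\infty>h^{-6}/2$. Conditioning on $\theta^j$ being good can only increase this probability.

Now draw all $m$ secrets independently, each conditioned on being good. The dataset is always admissible, and the preceding bound holds for every $j$. By (6), the expected gap is at least $\alpha/(8h^6)$. Some dataset in the support has at least this expected gap, which proves (2) with $c=c_1/8$. ∎

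## Proof of Corollary 1

Let $K=\sqrt{L\Delta}/\mu$. The hypotheses give $1\le K\le n\epsilon/m$ and $K\le(L/\mu)^{2/3}$. Let $k$ be the largest power of two not exceeding $\max\{K,k_0\}$. Then Theorem 2 applies and $k=\Theta(K)$. Since
$$\mu\sqrt K=\sqrt{L\Delta/K}=(L\Delta)^{1/4}\sqrt\mu\le L/K,$$
the minimum in (2) is $\Omega((L\Delta)^{1/4}\sqrt\mu)$.

For the upper bound, the hypotheses imply $\mu\le L$, $\Delta\le L$ and $\mu\le(L\Delta)^{1/4}\sqrt\mu$. Apply Theorem 1 with $x_1=0$ and $\Delta_1=\Delta$, and recall that $G_{\mathcal C_m}=\tilde\Theta(\sqrt m)$. ∎

## Proof of Theorem 3

We have $P_{j-1}P_j=P_{j-1}$, and $P_{-1}=0$ on $\mathcal C_1$. For $x\in\mathcal C_1$,
$$\|x-P_jx\|_2^2\le\|x-P_jx\|_\infty\|x-P_jx\|_1\le2^{-j}.$$
The score in round $j$ is a maximum of differences $F(y_{j-1})-F(x)$ over points with $P_{j-1}x=y_{j-1}$. Its sensitivity is therefore at most $3G2^{-j/2}/n$. Since $\sum_j\epsilon_j\le\epsilon/2$, composition with Theorem 1 gives $(\epsilon,\delta)$-privacy.

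Let $V_j=\min\{F(x):x\in\mathcal N_J,\ P_jx=y_j\}$. Then $V_{-1}=\min_{\mathcal N_J}F$ and $V_J=F(y_J)$. The best candidate in round $j$ would give $V_j=V_{j-1}$.

The set $\mathcal N_j$ consists of the averages of $2^j$ vectors from $\{0,\pm e_1,\dots,\pm e_p\}$, so $|\mathcal N_j|\le(2p+1)^{2^j}$. By Lemma 1(b),
$$\mathbb E[V_j-V_{j-1}]=O\big(\nu\,2^{(J+j)/4}\log(2p)\big).$$

To bound $V_{-1}$ we use Maurey's sampling argument. A minimizer $x^*$ of $F$ is the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_p\}$. The average of $2^J$ independent copies lies in $\mathcal N_J$, and by (1) its expected risk is at most $F(x^*)+L2^{-J}$. Summing over the rounds,
$$\mathbb EF(y_J)-F(x^*)=O\big(L2^{-J}+\nu2^{J/2}\log(2p)\big)=\tilde O(L^{1/3}\nu^{2/3}).$$

Use this bound as $\Delta_1$ in Theorem 1. Since $\nu\le L$, we have $\Delta_1=\tilde O(L)$, and the expected gap is $\tilde O((L\Delta_1)^{1/4}\sqrt\nu+\nu)=\tilde O(L^{1/3}\nu^{2/3})$. ∎

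## Proof of Theorem 4

Let $\Delta'=\min\{\Delta,L^{1/3}\nu^{2/3}\}$, so that the claimed rate is $(L\Delta')^{1/4}\sqrt\nu$. The hypotheses give $\nu^2\le L\Delta'\le G^2$. Corollary 1 therefore applies with $m=1$ and $\Delta'$ in place of $\Delta$. Since $\mathcal M$ is nondecreasing in $\Delta$, the lower bound follows. The upper bound follows from Corollary 1 if $\Delta'=\Delta$, and from Theorem 3 otherwise. ∎
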